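# A SHORT PROOF OF THE KABA–CAMLIBEL THEOREM FOR DISCRETE-TIME LINEAR SYSTEMS WITH HYPERBOLIC CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When the inputs or states of a linear system are constrained, the rank test no longer decides which states can be reached. For input constraints, additional spectral conditions go back to Brammer [3] and to Evans and Murthy [6]. Heemels and Camlibel [7] admitted state constraints as well. For strict closed convex processes, reachability was characterized by Aubin, Frankowska and Olech [1] in continuous time and by Phat and Dieu [10] in discrete time. Weak asymptotic stability is treated by Smirnov [13].

Kaba and Camlibel studied discrete-time systems whose output is confined to a convex cone [8], and then to a convex set $\mathcal Y$ [9]. The main theorem of the latter paper, [9, Thm. 4.4], assumes that the output map is onto, that $\mathcal Y$ is hyperbolic and contains the origin, and that the interior of $\mathcal Y$ meets a certain subspace $\mathcal K(\Sigma)$. It states that three properties are equivalent: triviality of the dual constrained system, a reachability and a stability property of two convex processes, and a list of spectral conditions.

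The proof in [9] has three substantial ingredients. They are the conic theorem [8, Thm. 6.3], a discrete-time version of [13, Thm. 8.10] whose proof is sketched, and a duality theorem obtained from block Toeplitz computations. Eising and Camlibel [4, Thms. 4.3 and 4.4] later proved general results that contain the first two. Their proofs decompose a convex process into an inner and an outer part and use an eigenvector theorem for non-pointed cones [5]. That theorem rests in turn on one of Krein–Rutman type for pointed cones.

In this paper, we prove [9, Thm. 4.4] under its original hypotheses and with none of these ingredients. The key is that, if a closed convex process has no eigenvalue in $[0,1]$, then the negative of each bounded solution is again a solution. This follows by summing geometric series, and it serves both the reachability part and the stability part. No eigenvector has to be constructed, and the state space is never decomposed.

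We also correct the link between this theorem and reachability. Its conditions are sufficient for reachability. They are claimed in [9] to be necessary when $\mathcal K(\Sigma)+\mathcal Y$ is the whole output space, but a scalar example refutes both this claim and the duality theorem behind it. Under the same hypotheses, we prove statements that replace them.

Sections 2 and 3 fix the problem and the notation. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Problem formulation

Let $\Sigma=\Sigma(A,B,C,D)$ be the system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$
with $u_k\in\mathbb R^m$, $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^s$. Fix a convex set $\mathcal Y\subseteq\mathbb R^s$ with $0\in\mathcal Y$, not necessarily closed. We write $(\Sigma,\mathcal Y)$ for the system under the constraint $y_k\in\mathcal Y$.

A state is *feasible* if an infinite constrained trajectory starts there. It is *reachable* if a finite constrained trajectory leads to it from the origin. The system $(\Sigma,\mathcal Y)$ is *reachable* if every feasible state is. The problem is to relate this property to conditions on $A,B,C,D$ and $\mathcal Y$.

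## 3. Preliminaries

We keep the terminology of [9].

### 3.1. Convex sets

The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Cones contain the origin. For a convex set $S\ni0$, put $\sigma_S(v)=\sup_{y\in S}\langle v,y\rangle\ge0$ and
$$S^\circ=\{\sigma_S\le1\},\qquad S^-=-S^+=\{\sigma_S=0\},\qquad S^{\mathrm b}=\{\sigma_S<\infty\}.$$
The conic hull of $S$ is $\operatorname{cone}(S)=\bigcup_{\alpha>0}\alpha S$. Its recession cone is $0^+S=\{y\mid S+\alpha y\subseteq S\text{ for all }\alpha\ge0\}$.

The set $S$ is *solid* if it has an interior point, and *hyperbolic* if $S\subseteq\mu\mathbb B+0^+S$ for some $\mu\ge0$. Since $0^+S\subseteq S$, hyperbolicity gives
$$S^{\mathrm b}=(0^+S)^-,\qquad \sigma_S(v)\le\mu|v|\quad\text{for }v\in S^{\mathrm b}.\tag{3.1}$$

We write $\ell^1$ and $\ell^\infty$ for the spaces of absolutely summable and of bounded vector sequences. We use three textbook facts.

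* **(F1)** Two disjoint nonempty convex subsets of $\mathbb R^d$ can be separated by a hyperplane [11, Thm. 11.3]. In particular, a convex set $S\ni0$ equals $\mathbb R^d$ if and only if $S^{\mathrm b}=\{0\}$, or equivalently $S^\circ=\{0\}$.
* **(F2)** A finitely generated convex cone is closed [11, Thm. 19.1].
* **(F3)** A convex cone in $\ell^1$ is dense if zero is the only element of $\ell^\infty$ that pairs nonpositively with all its elements (Hahn–Banach).

### 3.2. Set-valued mappings

A mapping $H:\mathbb R^n\rightrightarrows\mathbb R^n$ is *convex*, *closed*, or a *process* when its graph $\operatorname{gr}(H)$ is convex, closed, or a cone, respectively. It is *strict* when it has no empty values. Its inverse is given by $x\in H^{-1}(x')\iff x'\in H(x)$. A real number $\lambda$ is an *eigenvalue* of $H$ if $\lambda q\in H(q)$ for some $q\neq0$.

The dual $H^\circ$ is defined by
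$$p\in H^\circ(q)\iff\langle q,x'\rangle-\langle p,x\rangle\le1\quad\text{for all }(x,x')\in\operatorname{gr}(H).$$
If $H$ is a convex process, then $1$ may be replaced by $0$ here, and $H^\circ$ is a closed convex process.

### 3.3. Difference inclusions

Let $H$ be convex with $0\in H(0)$. A *solution* of $H$ is a sequence $\{x_k\}_{k\ge0}$ with $x_{k+1}\in H(x_k)$. The initial states of solutions form the set $X(H)$. The increasing union $R(H)=\bigcup_{N\ge1}H^N(0)$ is convex, and $H(R(H))\subseteq R(H)$.

We call $H$ *reachable* if $X(H)\subseteq R(H)$. We call it *weakly asymptotically stable* if each $x$ with $H(x)\ne\varnothing$ is the initial state of a solution tending to zero.

### 3.4. Geometric control theory

The system $\Sigma$ is *controllable* if $B^T(A^T)^kq=0$ for all $k\ge0$ forces $q=0$.

The *strongly reachable subspace* $\mathcal T^*(\Sigma)$ consists of the states that can be reached from the origin with zero output; see [14]. Each of them can be so reached in $n$ steps. Indeed, the subspaces reached in $0,1,2,\dots$ steps increase, and they stay constant once two consecutive ones agree. We put
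$$\mathcal K(\Sigma)=\operatorname{im}D+C\,\mathcal T^*(\Sigma).$$

For a subspace $\mathcal U\subseteq\mathbb R^s$, the set $\mathcal V_g^*(\mathcal U,\Sigma^T)$ consists of the initial states of the bounded sequences $\{q_k\}$ that satisfy $q_{k+1}=A^Tq_k+C^Tw_k$ and $0=B^Tq_k+D^Tw_k$ for some $w_k\in\mathcal U$.

## 4. Main results

We adopt the standing assumption of [9] in the following equivalent form.

**Assumption 4.1.** The set $\mathcal Y$ is solid and $\begin{bmatrix}C&D\end{bmatrix}$ is surjective.

For a convex set $\mathcal Z\ni0$, let $F_{\mathcal Z}(x)=\{Ax+Bu\mid Cx+Du\in\mathcal Z\}$. Put
$$F=F_{\mathcal Y},\qquad F_{\rm con}=F_{\operatorname{cone}(\mathcal Y)},\qquad F_{\rm rec}=F_{0^+\mathcal Y}.$$
Reachability of $(\Sigma,\mathcal Y)$ is then reachability of $F$.

To describe the duals, consider the equations
$$p=A^Tq-C^Tv,\qquad B^Tq=D^Tv.\tag{4.1}$$
They are equivalent to the identity
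$$\langle q,Ax+Bu\rangle-\langle p,x\rangle=\langle v,Cx+Du\rangle\quad\text{for all }x,u.\tag{4.2}$$
By Assumption 4.1, they determine $v$ as a linear function of $(q,p)$.

We have $p\in(F_{\mathcal Z})^\circ(q)$ if and only if (4.1) holds with $v\in\mathcal Z^\circ$. Indeed, suppose that the left side of (4.2) is at most $1$ whenever $Cx+Du\in\mathcal Z$. Then it vanishes on $\ker\begin{bmatrix}C&D\end{bmatrix}$, so (4.2) holds for some $v$, and surjectivity gives $v\in\mathcal Z^\circ$. The converse is clear from (4.2).

A *dual trajectory* is a sequence $\{(q_k,v_k)\}_{k\ge0}$ such that $(q,p,v)=(q_k,q_{k+1},v_k)$ satisfies (4.1) for all $k$. Write $F^-=(F_{\rm con})^\circ$ and, for hyperbolic $\mathcal Y$, $F^{\mathrm b}=(F_{\rm rec})^\circ$. The solutions of $F^\circ$, $F^-$ and $F^{\mathrm b}$ are then the sequences $\{q_k\}$ of the dual trajectories with all $v_k$ in $\mathcal Y^\circ$, $\mathcal Y^-$ and $\mathcal Y^{\mathrm b}$, respectively.

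**Theorem 4.2** (Kaba and Camlibel [9, Thm. 4.4]). *Let $\mathcal Y$ be hyperbolic and let $\mathcal K(\Sigma)\cap\operatorname{int}(\mathcal Y)\ne\varnothing$. The following are equivalent.*

1. *$X(F^\circ)=\{0\}$.*
2. *The two statements below hold.*
   * (a) *$F_{\rm con}$ is reachable.*
   * (b) *$(F_{\rm rec})^{-1}$ is strict and weakly asymptotically stable.*
3. *The four statements below hold.*
   * (a) *$\Sigma$ is controllable.*
   * (b) *Equation (4.3) with $\lambda\in[0,\infty)$ and $w\in\mathcal Y^+$ forces $q=0$.*
   * (c) *$\mathcal V_g^*([0^+\mathcal Y]^\perp,\Sigma^T)=\{0\}$.*
   * (d) *Equation (4.3) with $\lambda\in[0,1]$ and $w\in-\mathcal Y^{\mathrm b}$ forces $q=0$.*

*Here (4.3) is the equation*
$$\begin{bmatrix}A^T-\lambda I_n\\ B^T\end{bmatrix}q+\begin{bmatrix}C^T\\ D^T\end{bmatrix}w=0.\tag{4.3}$$

Setting $v=-w$, we see that (3b) says that $F^-$ has no eigenvalue in $[0,\infty)$. Likewise, (3d) says that $F^{\mathrm b}$ has none in $[0,1]$.

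In [9], the implication $2\Rightarrow1$ is deduced from the identity $X(F^\circ)=R(F)^\circ$. We cannot follow that route, because the identity is false.

**Example 4.3.** Take $x_{k+1}=x_k+u_k$, $y_k=u_k$ and $\mathcal Y=[-1,1]$. Assumption 4.1 holds, $\mathcal Y$ is hyperbolic, and $\mathcal K(\Sigma)=\mathbb R$. Clearly $R(F)=\mathbb R$. The dual trajectories satisfy $q_{k+1}=q_k=v_k$, so $X(F^\circ)=[-1,1]$.

This contradicts [9, Thm. 4.2], the "only if" part of [9, Cor. 4.3], and the implication ii $\Rightarrow$ iii of [9, Thm. 4.12]. The error is in the proof of [9, Lem. 5.1.5], where the polar of a product $\mathcal Y^N$ is taken to be $(\mathcal Y^\circ)^N$. The example is consistent with our Theorem 4.2, whose three conditions all fail here.

The correct relation with reachability is as follows. It is not needed for the proof of Theorem 4.2.

**Theorem 4.4.** *Let $\mathcal K(\Sigma)\cap\operatorname{int}(\mathcal Y)\ne\varnothing$.*

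1. *The set $R(F)^\circ$ consists of the initial states $q_0$ of the dual trajectories with $\sum_k\sigma_{\mathcal Y}(v_k)\le1$. In particular, $R(F)^\circ\subseteq X(F^\circ)$, and $X(F^\circ)=\{0\}$ implies $R(F)=\mathbb R^n$.*
2. *If $\mathcal Y$ is hyperbolic, then $R(F)=\mathbb R^n$ if and only if (3a) and (3b) hold and $F^{\mathrm b}$ has no nonzero solution in $\ell^1$.*
3. *If $\mathcal K(\Sigma)+\mathcal Y=\mathbb R^s$, then $(\Sigma,\mathcal Y)$ is reachable if and only if $R(F)=\mathbb R^n$.*

**Remark 4.5.** Part 3 is the equivalence of i and ii in [9, Thm. 4.12]. As for part 2, we shall see that (3c) and (3d) together say that $F^{\mathrm b}$ has no nonzero solution in $\ell^\infty$. The correction thus consists of replacing $\ell^\infty$ by $\ell^1$.

## 5. Proofs

We need four lemmas. The first two concern arbitrary convex processes.

The first lemma applies to the shift operator a classical device from the theory of positive operators, the continuation of the resolvent along the real axis; compare Bonsall [2] and Schaefer [12]. The closest result on convex processes that we know is [5, Thm. 3.7]. It gives a spectral test for a closed weakly invariant cone of states to be a subspace, under additional hypotheses on the largest subspace in that cone. Working with solutions instead of states makes such hypotheses unnecessary here.

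**Lemma 5.1.** *Let $G$ be a closed convex process with no eigenvalue in $[0,1]$. If $\mathbf q$ is a bounded solution of $G$, then so is $-\mathbf q$.*

*Proof.* The function $|\lambda q-p|$ has no zero on the compact set
$$\{(\lambda,q,p)\mid \lambda\in[0,1],\ p\in G(q),\ |q|+|p|=1\},$$
so it is at least $2\varepsilon$ there for some $\varepsilon>0$. By homogeneity and the triangle inequality,
$$|\lambda q-p|\ge\varepsilon|q|\qquad\text{for }p\in G(q),\ \lambda\in[0,1+\varepsilon].\tag{5.1}$$

The bounded solutions form a closed convex cone $\mathcal S\subseteq\ell^\infty$. The left shift $L$ maps $\mathcal S$ into itself. Call $\lambda$ *good* if $\mathcal S\subseteq(\lambda-L)\mathcal S$. The number $\lambda=1+\varepsilon$ is good, because each $\mathbf q\in\mathcal S$ is the image of $\sum_{j\ge0}\lambda^{-j-1}L^j\mathbf q\in\mathcal S$.

Let $\lambda\in[0,1+\varepsilon]$ be good and let $0<t<\varepsilon$. Given $\mathbf q^0\in\mathcal S$, choose successively $\mathbf q^{j+1}\in\mathcal S$ with $(\lambda-L)\mathbf q^{j+1}=\mathbf q^j$. By (5.1), $\|\mathbf q^j\|_\infty\le\varepsilon^{-j}\|\mathbf q^0\|_\infty$. Hence the series $\mathbf p=\sum_{j\ge0}t^j\mathbf q^{j+1}$ converges in $\mathcal S$, and
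$$(\lambda-L)\mathbf p=\mathbf q^0+t\mathbf p.$$
So $\lambda-t$ is good.

After finitely many such steps we find that $0$ is good. This means that $-\mathcal S\subseteq L\mathcal S\subseteq\mathcal S$. ∎

The second lemma uses the successive approximation familiar from the proof of Banach's open mapping theorem.

**Lemma 5.2.** *Let $H$ be a convex process such that $H^\circ$ has no nonzero bounded solution. Then $H^{-1}$ is strict and weakly asymptotically stable.*

*Proof.* Norm $\ell^1$ by the sum of the absolute values of all coordinates. For a summable sequence $\mathbf w=\{(a_k,b_k)\}_{k\ge0}$ in $\mathbb R^n\times\mathbb R^n$, put
$$T\mathbf w=(b_0,\ b_1-a_0,\ b_2-a_1,\ \dots).$$
The operator $T$ is bounded and commutes with the right shift.

Let $W$ be the convex cone of finitely supported sequences in $\operatorname{gr}(H)$. Suppose that $\mathbf q\in\ell^\infty$ pairs nonpositively with $TW$. Testing with sequences that have a single nonzero term gives $\langle q_k,b\rangle-\langle q_{k+1},a\rangle\le0$ for all $k$ and all $(a,b)\in\operatorname{gr}(H)$. Thus $\mathbf q$ solves $H^\circ$, and $\mathbf q=0$. By (F3), $TW$ is dense in $\ell^1$.

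For each of the $2n$ sequences $(\pm e_i,0,0,\dots)$, choose an element of $W$ whose image lies within $1/2$ of it. Let $M$ bound the norms of these elements. Let $P\subseteq\operatorname{gr}(H)$ be the convex cone generated by their terms, which is closed by (F2).

Every $\mathbf f\in\ell^1$ is a nonnegative combination of right shifts of the $2n$ sequences, with coefficients summing to $\|\mathbf f\|_1$. The same combination of the shifted chosen elements is a sequence $\mathbf w$ in $P$ with
$$\|\mathbf w\|_1\le M\|\mathbf f\|_1,\qquad\|\mathbf f-T\mathbf w\|_1\le\tfrac12\|\mathbf f\|_1 .$$
Repeat this with the remainder $\mathbf f-T\mathbf w$, and so on, and add the results. The series converges geometrically to a summable sequence $\{(a_k,b_k)\}$ in $P$ whose image is exactly $\mathbf f$.

For $\mathbf f=(x,0,0,\dots)$, this says that $b_0=x$ and $b_{k+1}=a_k\in H^{-1}(b_k)$. So every $x\in\mathbb R^n$ starts a solution of $H^{-1}$ that tends to zero. ∎

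The third lemma is the usual Lagrange multiplier argument under Slater's condition. The idea of following the dual dynamics inside the polar of the reachable set goes back to [1].

**Lemma 5.3.** *Let $\mathcal Z\ni0$ be convex with $\mathcal K(\Sigma)\cap\operatorname{int}(\mathcal Z)\ne\varnothing$, and put $R=R(F_{\mathcal Z})$. There is $r>0$ such that each $q\in R^{\mathrm b}$ admits $p,v$ satisfying (4.1) and*
$$\sigma_R(p)+\sigma_{\mathcal Z}(v)\le\sigma_R(q),\qquad |p|\le r\big(|q|+\sigma_R(q)\big).$$

*Proof.* Since $F_{\mathcal Z}(R)\subseteq R$, the convex set
$$\big\{(z-Cx-Du,\ \langle q,Ax+Bu\rangle)\ \big|\ x\in R,\ u\in\mathbb R^m,\ z\in\mathcal Z\big\}$$
misses the ray $\{0\}\times(\sigma_R(q),\infty)$. By (F1) there is $(v,\beta)\ne0$, with $\beta\ge0$, such that
$$\langle v,z-Cx-Du\rangle+\beta\langle q,Ax+Bu\rangle\le\beta\,\sigma_R(q)\tag{5.2}$$
for all these $x,u,z$.

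By hypothesis there are $\bar x\in\mathcal T^*(\Sigma)\subseteq R$, $\bar u$ and $\delta>0$, independent of $q$, with $C\bar x+D\bar u+\delta\mathbb B\subseteq\mathcal Z$. Taking $(x,u)=(\bar x,\bar u)$ in (5.2) gives
$$\delta|v|\le\beta\big(\sigma_R(q)+|A\bar x+B\bar u|\,|q|\big).$$
Hence $\beta>0$, and we scale so that $\beta=1$. The same inequality then gives the required bound on $p=A^Tq-C^Tv$.

As $u$ is free in (5.2), we have $B^Tq=D^Tv$. So (5.2) reads $\langle p,x\rangle+\langle v,z\rangle\le\sigma_R(q)$, and it remains to take the supremum over $x$ and $z$. ∎

The last lemma is due to Kaba and Camlibel. We prove it by iterating the output correction that appears in the proof of [9, Lem. 4.11.1], which avoids duality.

**Lemma 5.4.** *Let $\mathcal Z\ni0$ be convex with $\mathcal K(\Sigma)+\mathcal Z=\mathbb R^s$. If $F_{\mathcal Z}$ is reachable, then $R(F_{\mathcal Z})=\mathbb R^n$.*

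*Proof.* Let $k\ge0$ and $w=C\xi+Du\in\mathcal K(\Sigma)$, where $\xi\in\mathcal T^*(\Sigma)$. Let $\Sigma$ rest at the origin until the possibly negative time $k-n$. Steer it with zero output to $\xi$ at time $k$, apply $u$, and continue arbitrarily. Restricted to nonnegative times, this trajectory starts in $\mathcal T^*(\Sigma)$ and vanishes before time $k-n$. Its output is zero before time $k$ and equals $w$ at time $k$.

Now take any $x\in\mathbb R^n$ and any unconstrained trajectory from $x$. For $k=0,1,2,\dots$ in turn, add a trajectory of the above kind that moves the $k$th output into $\mathcal Z$. This leaves earlier outputs unchanged, and the state and input at time $j$ do not change after stage $j+n$. In the limit we obtain a constrained trajectory from $x+\eta$ for some $\eta\in\mathcal T^*(\Sigma)$.

By hypothesis, $x+\eta$ is reached from the origin with outputs in $\mathcal Z$, say in $N\ge n$ steps. Subtracting a zero-output trajectory that reaches $\eta$ in $N$ steps gives $x\in R(F_{\mathcal Z})$. ∎

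### 5.1. Proof of Theorem 4.2

*$1\Rightarrow3$:* This step is as in [9]. If (3a) or (3b) fails, then $F^-$ has a solution with $q_0\ne0$, of the form $(A^T)^kq_0$ or $\lambda^kq_0$. It also solves $F^\circ$, since $\mathcal Y^-\subseteq\mathcal Y^\circ$.

If (3c) or (3d) fails, then $F^{\mathrm b}$ has a bounded solution with $q_0\neq0$. The corresponding $v_k$ are bounded, being a fixed linear function of $(q_k,q_{k+1})$. By (3.1), a small positive multiple of this solution solves $F^\circ$. In either case $X(F^\circ)\ne\{0\}$.

*$3\Rightarrow2$:* We first show that (3a) and (3b) imply $R(F_{\rm con})=\mathbb R^n$, and hence (2a). Let $q_0\in R(F_{\rm con})^\circ=R(F_{\rm con})^-$. Repeated use of Lemma 5.3 with $\mathcal Z=\operatorname{cone}(\mathcal Y)$ gives a dual trajectory with $v_k\in\mathcal Y^-$ and $|q_k|\le r^k|q_0|$.

Then $\{r^{-k}q_k\}$ is a bounded solution of the closed convex process $q\mapsto r^{-1}F^-(q)$. By (3b), this process has no eigenvalue in $[0,1]$. Lemma 5.1 shows that $\{-q_k\}$ also solves $F^-$. As $v$ is unique in (4.1) and $\mathcal Y$ is solid,
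$$v_k\in\mathcal Y^-\cap(-\mathcal Y^-)=\{0\}.$$
So $B^T(A^T)^kq_0=0$ for all $k$, and $q_0=0$ by (3a). Now (F1) gives $R(F_{\rm con})=\mathbb R^n$.

Next, let $\{q_k\}$ be a bounded solution of $F^{\mathrm b}$. By (3d) and Lemma 5.1, so is $\{-q_k\}$. Therefore
$$v_k\in\mathcal Y^{\mathrm b}\cap(-\mathcal Y^{\mathrm b})=[0^+\mathcal Y]^\perp .$$
Applying (3c) to each tail of the sequence gives $q_k=0$ for all $k$. Lemma 5.2 with $H=F_{\rm rec}$ yields (2b).

*$2\Rightarrow1$:* The cone $\mathcal K(\Sigma)+\operatorname{cone}(\mathcal Y)$ contains a neighborhood of the origin, so it is $\mathbb R^s$. By (2a) and Lemma 5.4, $R(F_{\rm con})=\mathbb R^n$. Thus each $x\in\mathbb R^n$ is reached from the origin with outputs $y_0,\dots,y_{N-1}\in\alpha\mathcal Y$, where $N$ and $\alpha>0$ depend only on $x$. For any dual trajectory and any $k$, applying (4.2) $N$ times gives
$$\langle q_k,x\rangle=\sum_{j=0}^{N-1}\langle v_{k+j},y_{N-1-j}\rangle\le\alpha\sum_{j=0}^{N-1}\sigma_{\mathcal Y}(v_{k+j}).\tag{5.3}$$

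Let $\{q_k\}$ solve $F^\circ$. The right side of (5.3) is then at most $\alpha N$. Taking $x=\pm e_i$ shows that $\{q_k\}$ is bounded.

By (2b), there is a sequence $x_k\to0$ with $x_0=q_0$ and $x_k\in F_{\rm rec}(x_{k+1})$. Since $\mathcal Y^\circ\subseteq\mathcal Y^{\mathrm b}$, the sequence $\{q_k\}$ also solves $(F_{\rm rec})^\circ$. Hence $\langle q_k,x_k\rangle\le\langle q_{k+1},x_{k+1}\rangle$ for all $k$, and
$$|q_0|^2\le\lim_{k\to\infty}\langle q_k,x_k\rangle=0 .$$
So $X(F^\circ)=\{0\}$. ∎

### 5.2. Proof of Theorem 4.4

*1:* Put $R=R(F)$. For $x\in R$, inequality (5.3) holds with $\alpha=1$. So every dual trajectory satisfies $\sigma_R(q_0)\le\sum_k\sigma_{\mathcal Y}(v_k)$. Conversely, for $q_0\in R^{\mathrm b}$, repeated use of Lemma 5.3 with $\mathcal Z=\mathcal Y$ gives a dual trajectory with $\sum_k\sigma_{\mathcal Y}(v_k)\le\sigma_R(q_0)$. This proves the description of $R^\circ$. The two consequences follow from $\sigma_{\mathcal Y}\ge0$ and (F1).

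*2:* Tails of dual trajectories are dual trajectories. So the two inequalities just proved, together with (F1), show that $R=\mathbb R^n$ if and only if
$$\text{every dual trajectory with }\textstyle\sum_k\sigma_{\mathcal Y}(v_k)<\infty\text{ is zero.}\tag{5.4}$$

Assume (5.4). Solutions of $F^-$ have $\sigma_{\mathcal Y}(v_k)=0$, so they vanish. This gives (3a) and (3b), as in the proof of $1\Rightarrow3$. A solution of $F^{\mathrm b}$ in $\ell^1$ has $\{v_k\}\in\ell^1$, so it vanishes by (3.1) and (5.4).

Conversely, (3a) and (3b) give $R(F_{\rm con})=\mathbb R^n$, as shown in the proof of $3\Rightarrow2$. So (5.3) is available for $x=\pm e_i$. If $\sum_k\sigma_{\mathcal Y}(v_k)<\infty$, it follows that $\{q_k\}\in\ell^1$. Since $\{q_k\}$ solves $F^{\mathrm b}$, it is zero, and so is $\{v_k\}$. Thus (5.4) holds.

*3:* One direction is trivial, and the other is Lemma 5.4 with $\mathcal Z=\mathcal Y$. ∎

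## 6. Conclusion

We derived the main theorem of [9], under its original hypotheses, from separation theorems and geometric series. Its four spectral conditions form two pairs that work in the same way. By Lemma 5.1, conditions (3b) and (3d) confine the inputs of the relevant dual trajectories to a subspace. Conditions (3a) and (3c) then exclude the remaining linear trajectories.

These conditions imply that every state is reachable, but they are not necessary for it. Under the same hypotheses, the exact criterion excludes summable solutions of $F^{\mathrm b}$ instead of bounded ones. We have not given a spectral form of that criterion.

## References

[1] J.-P. Aubin, H. Frankowska, and C. Olech, *Controllability of convex processes*, SIAM J. Control Optim., 24 (1986), pp. 1192–1211.

[2] F. F. Bonsall, *Linear operators in complete positive cones*, Proc. London Math. Soc. (3), 8 (1958), pp. 53–75.

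[3] R. F. Brammer, *Controllability in linear autonomous systems with positive controllers*, SIAM J. Control, 10 (1972), pp. 339–353.

[4] J. Eising and M. K. Camlibel, *A geometric approach to convex processes: from reachability to stabilizability*, arXiv:2106.05128, 2021.

[5] J. Eising and M. K. Camlibel, *On eigenvectors of convex processes in non-pointed cones*, arXiv:2106.05004, 2021.

[6] M. E. Evans and D. N. P. Murthy, *Controllability of discrete-time systems with positive controls*, IEEE Trans. Automat. Control, 22 (1977), pp. 942–945.

[7] W. P. M. H. Heemels and M. K. Camlibel, *Controllability of linear systems with input and state constraints*, in Proc. 46th IEEE Conference on Decision and Control, 2007.

[8] M. D. Kaba and M. K. Camlibel, *A spectral characterization of controllability for linear discrete-time systems with conic constraints*, SIAM J. Control Optim., 53 (2015), pp. 2350–2372.

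[9] M. D. Kaba and M. K. Camlibel, *A characterization of controllability for discrete-time linear systems with convex constraints*, arXiv:1812.01648, 2018.

[10] V. N. Phat and T. C. Dieu, *On the Kreĭn–Rutman theorem and its applications to controllability*, Proc. Amer. Math. Soc., 120 (1994), pp. 495–500.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] H. H. Schaefer, *Some spectral properties of positive linear operators*, Pacific J. Math., 10 (1960), pp. 1009–1019.

[13] G. V. Smirnov, *Introduction to the Theory of Differential Inclusions*, American Mathematical Society, 2002.

[14] H. L. Trentelman, A. A. Stoorvogel, and M. L. J. Hautus, *Control Theory for Linear Systems*, Springer, 2001.
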